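\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Laps}{(-\Delta)^s}
\newcommand{\Hs}{\mathbb{H}^s(\Omega)}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\bd}{\bar{\mathsf{d}}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cq}{C_{\bar q}}
\newcommand{\eps}{\varepsilon}

\title{Second order conditions for point and measure tracking of a fractional,
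semilinear PDE of any order $s\in(0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a box-constrained, Tikhonov regularized control problem for a monotone
semilinear equation with the spectral fractional Laplacian $\Laps$, for every
$s\in(0,1)$ and every bounded open subset of $\R^n$. A continuous target is
tracked with respect to a finite, compactly supported measure. Under a
hypothesis on the set where the state meets the target, we find an explicit
functional on the critical cone that is nonnegative at local minimizers and
whose positivity at a stationary control is equivalent to quadratic growth. The
hypothesis always holds for finitely many observation points. It holds for every
measure if $s>n/4$ or if the target is met nowhere, and it allows the target to
be met on entire isolated submanifolds of codimension larger than $4s$. On such
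sets the tracking term of the Hessian becomes one-sided or disappears. For
$s\le n/4$ we show that the unmodified Hessian does not provide a sufficient
condition, even with two observation points.
\end{abstract}

\noindent\textbf{Key words.} Optimal control, spectral fractional Laplacian,
pointwise tracking, observation measures, second order conditions, quadratic
growth, polar sets.

\smallskip
\noindent\textbf{MSC codes.} 31B15, 35R06, 35R11, 49J20, 49K20.

\section{Introduction}

This paper is concerned with second order optimality conditions for a tracking
problem whose state solves a fractional, semilinear, elliptic partial
differential equation (PDE) and is observed on a set that may be very small. Let
$n\ge1$, let $\Omega\subset\R^n$ be bounded and open, and let $\Laps$, with
$s\in(0,1)$, be the spectral power of the Dirichlet Laplacian. The observations
are described by a finite Borel measure $\mu\ge0$ with compact support
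$K\subset\Omega$ and by a target $u_d\in C(K)$. Given $\alpha>0$ and real numbers
$a<b$, we minimize
\begin{equation}\label{eq:J}
 J(u,q)\coloneqq\frac12\int_K|u-u_d|^2\dd\mu+\frac\alpha2\|q\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
 \Laps u+\fa(\cdot,u)=f+q\ \text{ in }\Omega,\qquad
 q\in\Qad\coloneqq\{v\in L^2(\Omega):a\le v\le b\text{ a.e.}\}.
\end{equation}
Section~\ref{sub:assumptions} lists the assumptions on $\fa$ and $f$. Pointwise
tracking is the case $\mu=\sum_{z\in\mathcal D}\delta_z$ with $\mathcal D$ finite.

The problem is not convex, and its adjoint equation has a measure as datum. If
$s>n/4$, point values of the state depend smoothly on $q\in L^2(\Omega)$. If
$s\le n/4$, the states are still continuous, because the controls are bounded,
but the Green's function is not square integrable. The adjoint state then need
not belong to $L^2(\Omega)$, and the Hessian $j''$ of the reduced cost need not be
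bounded on $L^2(\Omega)$. Moreover, a perturbation of the control that
concentrates near $K$ may change the observed values at little or no cost.

For $s=1$, pointwise tracking is studied in \cite{BMV,BDE} for linear equations,
and second order conditions for semilinear equations are obtained in
\cite{AFO,OQS}. Tracking with respect to a measure carried by points, curves, and
subdomains is considered, for a linear planar problem, in \cite{JL}. For the
spectral fractional Laplacian, Ot\'arola and Salgado treat linear pointwise
tracking with $n=2$ and $s>1/2$ in \cite{OS1}, and control by point sources with
$n\in\{2,3\}$ and $s>n/4$ in \cite{OS3}. The closest result to ours is in their
paper \cite{OS2}. For a convex polygon, $s\in(1/2,1)$, and finitely many points,
they prove that nonnegativity of $j''$ on the critical cone is necessary for local
optimality, and that its positivity at a stationary control yields quadratic
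growth in $L^2(\Omega)$.

We remove the restrictions on $s$, $n$, and the shape of $\Omega$, and we admit
infinite observation sets. Our main result, Theorem~\ref{thm:main}, states that a
stationary control satisfying hypothesis (H) of Section~\ref{sub:relaxed} has
quadratic growth if and only if the explicit functional $\cQ$ in \eqref{eq:Q} is
positive on the nonzero critical directions. The hypothesis only concerns the set
$Z\subset K$ where the state equals the target. The following cases are covered.
\begin{enumerate}
\item If $s>n/4$, or if $Z=\emptyset$, then (H) holds for \emph{every} measure
$\mu$, and $\cQ=j''$. This contains the second order conditions of \cite{OS2}.
\item If $K$ is finite, then (H) always holds. Quadratic growth for pointwise
tracking is thus characterized for all $s$, $n$, and $\Omega$.
\item The target may be met on a whole isolated part of $K$ on which $\mu$ has
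dimension smaller than $n-4s$, for instance a submanifold or a fractal. There the
tracking term of $j''$ is lost where the control constraints are inactive. Where
they are active it becomes one-sided, and it is lost on a set that is polar
relative to the region in which the control can move.
\end{enumerate}
Theorem~\ref{thm:sharp} shows that the modification is needed: whenever
$s\le n/4$, there is a problem with two observation points and a stationary
control at which $j''$ is coercive on the critical cone, but which is not a local
minimizer. We make no second order claim when (H) fails, for instance when the
state crosses the target along a curve of codimension at least $4s$.

Several ideas are taken from earlier work. The contradiction argument for
sufficiency is the usual one \cite{CT,OS2}, and growth in a neighborhood of the
state is the notion of strong minimum of \cite{BBS}. That a singular adjoint state
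makes the control constraints active near an observation point is exploited in
\cite{BMV}. Correcting the Hessian by terms that record weakly convergent
perturbations follows the point of view of \cite{CW}. Discarding the part of a
measure that lives on a polar set is familiar from the theory of Dirichlet forms
\cite{FST}.

The paper is arranged as follows. Section~\ref{sec:notation} fixes notation and
assumptions. Section~\ref{sec:linear} treats linear problems with measure data
and constructs the concentrating perturbations. Section~\ref{sec:semilinear}
deals with the state equation. Section~\ref{sec:control} proves existence, first
order conditions, necessary and sufficient second order conditions, and the
sharpness of the threshold $s=n/4$.

\section{Notation}\label{sec:notation}

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that does not depend on
the quantities being varied. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and
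$v^\pm\coloneqq\max\{\pm v,0\}$. For $E\subset\R^n$, $\one_E$ is its indicator,
$|E|$ its Lebesgue measure, and $E_\rho$ its open $\rho$-neighborhood. Open balls
are denoted by $B_\rho(x)$, the unit ball by $B_1$, and the projection onto an
interval $[l_1,l_2]$ by $\Pi_{[l_1,l_2]}$.

\subsection{The spectral fractional Laplacian}

Let $(\lambda_k,\varphi_k)$ be the $L^2$-orthonormal eigenpairs of $-\Delta$ in
$H^1_0(\Omega)$ and set $v_k\coloneqq\int_\Omega v\varphi_k\dd x$. Then $\Laps$ is
the self-adjoint operator associated with the form
\[
 \mathcal B(v,w)\coloneqq\sum_k\lambda_k^sv_kw_k\quad\text{on}\quad
 \Hs\coloneqq\Big\{v\in L^2(\Omega):\sum_k\lambda_k^sv_k^2<\infty\Big\}.
\]
We use three classical facts, none of which needs regularity of $\partial\Omega$.
First, the Dirichlet heat kernel $W_\tau(x,y)$ is symmetric and continuous,
satisfies $W_\tau\lesssim e^{-\lambda_1\tau}$ for $\tau\ge1$, and compares with the
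Gaussian kernel $W^0_\tau$ of $\R^n$ as follows:
\begin{equation}\label{eq:heat}
 0\le W_\tau(x,y)\le W_\tau^0(x-y),\qquad
 W_\tau^0(x-y)-W_\tau(x,y)\lesssim\operatorname{dist}(x,\partial\Omega)^{-n}.
\end{equation}
The last bound is immediate from Hunt's formula; see \cite[Chapter 2]{CZ}. Second,
by the spectral theorem, for $g\in L^2(\Omega)$ and $\chi\in C_0^\infty(\Omega)$,
\begin{equation}\label{eq:semigroup}
 (-\Delta)^{-s}g=\frac1{\Gamma(s)}\int_0^\infty e^{\tau\Delta}g\,\frac{\mathrm d\tau}{\tau^{1-s}},
 \qquad
 \Laps\chi=\frac{s}{\Gamma(1-s)}\int_0^\infty(\chi-e^{\tau\Delta}\chi)\frac{\mathrm d\tau}{\tau^{1+s}}.
\end{equation}
Third, $\mathcal B$ is a Dirichlet form \cite{SV}. In particular, if $v\in\Hs$ and
$l\ge0$, then
\begin{equation}\label{eq:markov}
 w\coloneqq(v-l)^+\in\Hs,\qquad\mathcal B(v,w)\ge\mathcal B(w,w).
\end{equation}

\subsection{Assumptions on $\fa$ and $f$}\label{sub:assumptions}

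Fix $r\in[2,\infty)$ with $r>n/(2s)$, and let $r'$ be its conjugate exponent. The
following is assumed throughout.
\begin{itemize}
\item[(A.1)] $\fa:\Omega\times\R\to\R$ is measurable in $x$ and $C^2$ in $u$, and
$f,\fa(\cdot,0)\in L^r(\Omega)$.
\item[(A.2)] $\fa_u\ge0$.
\item[(A.3)] For each $M>0$, $\fa_u$ and $\fa_{uu}$ are bounded on
$\Omega\times[-M,M]$, and $\fa_{uu}(x,\cdot)$ has a modulus of continuity on
$[-M,M]$ that does not depend on $x$.
\end{itemize}
If $n=2$ and $s>1/2$ we may take $r=2$, so the setting of the optimality conditions
in \cite{OS2} is included.

\section{Fractional PDEs with measure-valued and concentrated right-hand sides}
\label{sec:linear}

If $n>2s$, let $\kk$ be the Riesz kernel
\[
 \kk(x)\coloneqq c_{n,s}|x|^{2s-n},\qquad
 c_{n,s}\coloneqq\frac{\Gamma(n/2-s)}{4^s\pi^{n/2}\Gamma(s)}.
\]
In the remaining case, $n=1$ and $s\ge1/2$, let $\kk(x)\coloneqq C|x|^{-1/4}$ with
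$C$ large. In both cases $\kk\in L^{r'}_{\mathrm{loc}}(\R^n)$. For a measure or a
function $\nu$ on $\Omega$ we put $I\nu(x)\coloneqq\int_\Omega\kk(x-y)\dd\nu(y)$. The
kernel of $I\circ I$ obeys the elementary bound
\begin{equation}\label{eq:k2}
 \kk_2(x,y)\coloneqq\int_\Omega\kk(x-z)\kk(z-y)\dd z\lesssim|x-y|^{-\beta}
 \quad\text{if }\beta\ge0\text{ and }\beta>n-4s.
\end{equation}
Hence $\kk_2(x,y)\lesssim\kk(x-y)$ on $\Omega\times\Omega$, and
$\kk_2(x,y)/\kk(x-y)\to0$ uniformly as $|x-y|\to0$.

Let $0\le c\in L^\infty(\Omega)$. For $g\in L^r(\Omega)$, we denote by $G_cg\in\Hs$
the weak solution of $\Laps v+cv=g$. Estimate \eqref{eq:markov} with $l=0$ gives the
comparison principle: $G_cg\ge0$ if $g\ge0$.

\begin{proposition}[Green's function]\label{pro:green}
For $g\in L^r(\Omega)$, the function $G_cg$ is bounded and continuous in $\Omega$.
There is a Borel kernel with $0\le G_c(x,y)\le\kk(x-y)$ such that
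$G_cg(x)=\int_\Omega G_c(x,y)g(y)\dd y$ for every $x\in\Omega$. If
$0\le c'\in L^\infty(\Omega)$, then
\begin{equation}\label{eq:perturb}
 |G_{c'}g-G_cg|\lesssim\|c'-c\|_\infty\,I|g|\quad\text{everywhere in }\Omega.
\end{equation}
If $n>2s$, then, uniformly for $x$ in compact subsets of $\Omega$,
\begin{equation}\label{eq:diagonal}
 G_c(x,y)/\kk(x-y)\to1\quad\text{as }|x-y|\to0.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:semigroup}, $G_0(x,y)=\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}W_\tau(x,y)\dd\tau$.
This kernel is symmetric and continuous off the diagonal. If $n\le2s$, it has at
most a logarithmic singularity, so $G_0\le\kk$ for $C$ large. If $n>2s$, the same
integral with $W^0_\tau$ equals $\kk$, and \eqref{eq:heat} gives
\[
 0\le\kk(x-y)-G_0(x,y)\lesssim\int_0^\infty\tau^{s-1}
 \min\{\operatorname{dist}(x,\partial\Omega)^{-n},\tau^{-n/2}\}\dd\tau,
\]
which is locally bounded in $x$. By Vitali's theorem, $x\mapsto G_0(x,\cdot)$ is
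continuous from $\Omega$ into $L^{r'}(\Omega)$.

For general $c$ we have $G_cg=G_0(g-cG_cg)$. Thus $0\le G_cg\le G_0g$ if $g\ge0$,
$G_cg$ is always bounded and continuous, and the functional $g\mapsto G_cg(x)$,
seen as an element of $L^{r'}(\Omega)$, depends continuously on $x$. It is
therefore represented by a Borel kernel. By the same identity, this kernel can be
chosen so that $(G_0-\|c\|_\infty\kk_2)^+\le G_c\le G_0$ off the diagonal, which
gives \eqref{eq:diagonal}. Finally, \eqref{eq:perturb} follows from
$G_{c'}g-G_cg=G_{c'}((c-c')G_cg)$ and $\kk_2\lesssim\kk$.
\end{proof}

Measure data are handled by transposition; see \cite{AD} for such a theory on
smooth domains.

\begin{proposition}[well-posedness]\label{pro:measure}
Let $\nu$ be a finite signed measure on $\Omega$. Then
$p(y)\coloneqq\int_\Omega G_c(x,y)\dd\nu(x)$ is the only element of $L^1(\Omega)$ with
\begin{equation}\label{eq:transposition}
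 \int_\Omega pg\dd x=\int_\Omega G_cg\dd\nu\qquad\forall g\in L^\infty(\Omega).
\end{equation}
It satisfies $|p|\le I|\nu|$ and has a representative that is continuous in
$\Omega\setminus\operatorname{supp}\nu$.
\end{proposition}

\begin{proof}
Everything except continuity follows from Fubini's theorem. Inserting
$G_cg=G_0g-G_c(cG_0g)$ in \eqref{eq:transposition} gives $p=G_0\nu-G_0(cp)$ almost
everywhere, where $G_0$ acts through its kernel. Let $B$ be a ball with
$\bar B\subset\Omega\setminus\operatorname{supp}\nu$. Since $p$ is bounded on $B$,
$G_0(cp\one_B)$ is continuous. The functions $G_0\nu$ and
$G_0(cp\one_{\Omega\setminus B})$ are continuous in $B$ by dominated convergence.
\end{proof}

The next lemma raises the solution on a thin set, without overshooting, by means
of a source with very small support.

\begin{lemma}[lifting on thin sets]\label{lem:lift}
Let $\ell>0$, and let $E\subset\Omega$ be compact with $|E_\rho|=o(\rho^{4s})$ as
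$\rho\downarrow0$. For small $t>0$ there are radii $\rho=\rho(t)\to0$ and functions
$\zeta_t$ such that, as $t\downarrow0$,
\[
 |E_\rho|=o(t^2),\qquad 0\le\zeta_t\le\ell t^{-1}\one_{E_\rho},\qquad
 0\le G_c\zeta_t\le1,\qquad G_c\zeta_t\to\one_E\ \text{ pointwise in }\Omega.
\]
\end{lemma}

\begin{proof}
Let $\rho^{2s}/t\to\infty$ so slowly that $\rho\to0$ and $|E_\rho|=o(t^2)$. Set
$V\coloneqq\ell t^{-1}\one_{E_\rho}$, $v\coloneqq G_{c+V}V\ge0$, and
$\zeta_t\coloneqq V(1-v)$, so that $v=G_c\zeta_t$. Testing this equation with
$(v-1)^+$ and using \eqref{eq:markov} gives $v\le1$. Hence $0\le\zeta_t\le V$ and
$\|\zeta_t\|_1\to0$, which implies that $v\to0$ at every point outside $E$.

For $x\in E$ choose $\chi\in C_0^\infty(B_\rho(x))$ with $0\le\chi\le1$, $\chi(x)=1$,
and $|\Delta\chi|\lesssim\rho^{-2}$. Then
$|\chi-e^{\tau\Delta}\chi|\lesssim\min\{1,\tau\rho^{-2}\}$, and
$\chi-e^{\tau\Delta}\chi\le0$ outside $B_\rho(x)$. By \eqref{eq:semigroup},
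\[
 \Laps\chi+c\chi\le C\rho^{-2s}\one_{B_\rho(x)}\le\eps_tV,\qquad
 \eps_t\coloneqq Ct\ell^{-1}\rho^{-2s}\to0.
\]
For small $t$ we obtain $(\Laps+c+V)((1-\eps_t)\chi)\le(1-\eps_t^2)V\le V$. The
comparison principle yields $v(x)\ge1-\eps_t$.
\end{proof}

If $n=4s$, the cost of raising the solution at one point is scale invariant. For
$\delta,\ell>0$ define
\begin{equation}\label{eq:gamma}
 \gamma(\delta,\ell)\coloneqq\frac{2|B_1|c_{n,s}^2}{\alpha}
 \log\Big(1+\frac{\alpha\ell}{\delta}\Big).
\end{equation}

\begin{lemma}[critical profile]\label{lem:profile}
Let $n=4s$. Every measurable $\kappa:\R^n\to[0,\ell]$ with bounded support satisfies
\[
 \int_{\R^n}(2\delta\kappa+\alpha\kappa^2)\dd y\ge\frac{\sigma^2}{\gamma(\delta,\ell)},
 \qquad\sigma\coloneqq\int_{\R^n}\kk(y)\kappa(y)\dd y.
\]
For each prescribed value $\sigma\ge0$, equality holds for some such $\kappa$.
\end{lemma}

\begin{proof}
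Write $\gamma=\gamma(\delta,\ell)$ and
$H(\tau)\coloneqq\max_{0\le v\le\ell}\{(\tau-\delta)v-\frac\alpha2v^2\}$. The maximum
is attained at $v=H'(\tau)=\Pi_{[0,\ell]}((\tau-\delta)/\alpha)$. For $\eta\ge0$ we
have $|\{\eta\kk>\tau\}|=|B_1|c_{n,s}^2\eta^2\tau^{-2}$, and so
\begin{equation}\label{eq:layer}
 \int_{\R^n}H(\eta\kk)\dd y=|B_1|c_{n,s}^2\eta^2\int_0^\infty\frac{H'(\tau)}{\tau^2}\dd\tau
 =\frac{\gamma\eta^2}{2}.
\end{equation}
Therefore $\int(2\delta\kappa+\alpha\kappa^2)\dd y\ge2\eta\sigma-\gamma\eta^2$, and we
take $\eta=\sigma/\gamma$. For the equality case take $\kappa=H'(\eta\kk)$ with this
$\eta$. Its support is bounded, and differentiating \eqref{eq:layer} in $\eta$ shows
that $\int\kk\kappa\dd y=\gamma\eta=\sigma$.
\end{proof}

\section{Fractional, semilinear PDEs}\label{sec:semilinear}

\begin{proposition}[well-posedness and linearization]\label{pro:state}
For each $q\in\Qad$, the equation in \eqref{eq:state} has a unique weak solution
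$\cS q\in\Hs\cap L^\infty(\Omega)$. It is continuous in $\Omega$ and bounded
uniformly in $q$. Let $q,\bar q\in\Qad$, $\bar u=\cS\bar q$, $w=\cS q-\bar u$, and
$c=\fa_u(\cdot,\bar u)$. There is $0\le c_q\in L^\infty(\Omega)$ with
\begin{equation}\label{eq:secant}
 w=G_{c_q}(q-\bar q),\qquad
 \|c_q-c\|_\infty\lesssim\|w\|_\infty\lesssim\|q-\bar q\|_r\lesssim\|q-\bar q\|_2^{2/r}.
\end{equation}
Moreover, $R_q\coloneqq\fa(\cdot,\cS q)-\fa(\cdot,\bar u)-cw$ satisfies
\begin{equation}\label{eq:remainder}
 w=G_c(q-\bar q-R_q),\qquad
 |2R_q-\fa_{uu}(\cdot,\bar u)w^2|\le\omega(\|w\|_\infty)\,w^2,
\end{equation}
where $\omega$ is a fixed bounded function with $\omega(0+)=0$.
\end{proposition}

\begin{proof}
We truncate as in \cite[Chapter 4]{Tr}. Let $M>0$ be a bound for
$I|f+q-\fa(\cdot,0)|$ that is valid for all $q\in\Qad$. With
$\fa(\cdot,\Pi_{[-M,M]}u)$ in place of $\fa(\cdot,u)$, the Browder--Minty theorem
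gives a solution $u\in\Hs$. By (A.2) and (A.3),
$\fa(\cdot,\Pi_{[-M,M]}u)-\fa(\cdot,0)=\tilde cu$ with
$0\le\tilde c\in L^\infty(\Omega)$. Thus $u=G_{\tilde c}(f+q-\fa(\cdot,0))$ is
continuous, $|u|\le M$, and $u$ solves the original equation. Uniqueness follows
from monotonicity. Subtracting the equations for $\cS q$ and $\bar u$ gives the two
representations of $w$, with $c_q=\int_0^1\fa_u(\cdot,\bar u+\tau w)\dd\tau$. The
estimates follow from Proposition~\ref{pro:green}, the bound $|q-\bar q|\le b-a$,
Taylor's formula, and (A.3).
\end{proof}

\section{The optimal control problem}\label{sec:control}

Define $j(q)\coloneqq J(\cS q,q)$ for $q\in\Qad$. A control is \emph{locally optimal}
if it minimizes $j$ over the intersection of $\Qad$ with one of its
$L^2(\Omega)$-neighborhoods.

\subsection{Existence of solutions}

\begin{theorem}[existence]
The functional $j$ attains its minimum on $\Qad$.
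\end{theorem}

\begin{proof}
Let $\{q_k\}$ be a minimizing sequence and $u_k=\cS q_k$. Along a subsequence,
$q_k\rightharpoonup q\in\Qad$ and $\fa(\cdot,u_k)\rightharpoonup g$ in $L^r(\Omega)$.
Then $u_k=G_0(f+q_k-\fa(\cdot,u_k))$ converges to $u\coloneqq G_0(f+q-g)$ boundedly
and at every point. By dominated convergence $g=\fa(\cdot,u)$, so $u=\cS q$, and
the tracking term converges. The control cost is weakly lower semicontinuous.
\end{proof}

\subsection{First order optimality conditions}

Fix $\bar q\in\Qad$. From now on
\[
 \bar u\coloneqq\cS\bar q,\qquad c\coloneqq\fa_u(\cdot,\bar u),\qquad
 G\coloneqq G_c,\qquad e\coloneqq\bar u-u_d\in C(K).
\]
The adjoint state $\bar p\in L^1(\Omega)$ is given by Proposition~\ref{pro:measure}
with $\nu=e\mu$, and $\bd\coloneqq\bar p+\alpha\bar q$. By \eqref{eq:transposition}
and \eqref{eq:remainder},
$\int_Ke(\cS q-\bar u)\dd\mu=\int_\Omega\bar p(q-\bar q-R_q)\dd x$. Expanding the
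squares in \eqref{eq:J} gives, for all $q\in\Qad$,
\begin{equation}\label{eq:expansion}
 2\big(j(q)-j(\bar q)\big)=\cE(q)-2\int_\Omega\bar pR_q\dd x,
\end{equation}
where
\[
 \cE(q)\coloneqq2\int_\Omega\bd(q-\bar q)\dd x+\alpha\|q-\bar q\|_2^2
 +\int_K|\cS q-\bar u|^2\dd\mu.
\]

\begin{theorem}[first order optimality conditions]
If $\bar q$ is locally optimal, then
\begin{equation}\label{eq:VI}
 \int_\Omega\bd(q-\bar q)\dd x\ge0\qquad\forall q\in\Qad.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:expansion} to $\bar q+t(q-\bar q)$. By \eqref{eq:secant} and
\eqref{eq:remainder}, all terms except the one containing $\bd$ are $O(t^2)$.
Divide by $t$ and let $t\downarrow0$.
\end{proof}

We call $\bar q$ \emph{stationary} if it satisfies \eqref{eq:VI}. In that case,
almost everywhere, $\bar q=a$ where $\bd>0$ and $\bar q=b$ where $\bd<0$.
Consequently,
\begin{equation}\label{eq:projection}
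 \bar q=\Pi_{[a,b]}(-\bar p/\alpha),\qquad
 \bd(q-\bar q)=|\bd|\,|q-\bar q|\quad\forall q\in\Qad.
\end{equation}

\subsection{Second order optimality conditions}

Throughout this subsection $\bar q$ is stationary. Its critical cone is
\[
 \Cq\coloneqq\{h\in L^2(\Omega):h=0\text{ on }\{\bd\ne0\},\
 h\ge0\text{ on }\{\bar q=a\},\ h\le0\text{ on }\{\bar q=b\}\}.
\]
For $h\in L^2(\Omega)$ we define $\phi_h(x)=Gh(x)\coloneqq\int_\Omega G(x,y)h(y)\dd y$
at every $x$ where at least one of the integrals $Gh^\pm(x)$ is finite. The usual
Hessian is
\begin{equation}\label{eq:hessian}
 j''(\bar q)(h,h)\coloneqq\alpha\|h\|_2^2-\cP(h)+\int_K\phi_h^2\dd\mu,\qquad
 \cP(h)\coloneqq\int_\Omega\bar p\,\fa_{uu}(\cdot,\bar u)\phi_h^2\dd x,
\end{equation}
whenever these integrals make sense, for instance for bounded $h$.

\subsubsection{The relaxed second derivative of $j$}\label{sub:relaxed}

Let $Z\coloneqq\{x\in K:e(x)=0\}$. We work under the following hypothesis.

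\medskip\noindent\textbf{Hypothesis (H).} There is a set $T\subset Z$ such that $T$
and $K\setminus T$ are compact, and an open set $U\supset Z\setminus T$ disjoint
from $T$, with these two properties.
\begin{itemize}
\item[(H.1)] For some $\beta_0\ge0$ with $\beta_0>n-4s$, we have
$\mu(U\cap B_\rho(x))\lesssim\rho^{\beta_0}$ for all $x$ and $\rho$.
\item[(H.2)] Either $T=\emptyset$; or $n=4s$ and $T$ is finite; or $n>4s$ and
\begin{equation}\label{eq:thin}
 \lim_{\rho\downarrow0}\rho^{4s-n}\mu(B_\rho(x))=\infty
 \quad\text{for $\mu$-a.e. }x\in T.
\end{equation}
\end{itemize}

\begin{remark}[validity of (H)]\label{rem:H}
If $n<4s$, then (H) holds with $T=\emptyset$, $U=\Omega$, and $\beta_0=0$, and we
always make this choice. If $Z=\emptyset$, it holds with $T=U=\emptyset$. If
$n\ge4s$ and $K$ is finite, it holds with $T=Z$ and $U=\emptyset$. Finally, let
$\mu$ be the sum of the surface measures of finitely many disjoint compact $C^1$
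submanifolds. Then (H) holds if, for each of them, the codimension is smaller than
$4s$, or $e$ has no zero on it, or the codimension is larger than $4s$ and $e$
vanishes identically on it.
\end{remark}

We first control the observations outside $T$. Put $\mu'\coloneqq\mu|_{K\setminus T}$,
$\mu_1\coloneqq\mu|_U$, $\mu_2\coloneqq\mu'-\mu_1$, and
\[
 X\coloneqq L^2\big(\Omega,(1+I\mu_2)\dd x\big),\qquad
 Y\coloneqq L^2\big(\Omega,I\mu'\dd x\big).
\]

\begin{lemma}[weighted estimates]\label{lem:weighted}
Assume (H). Then, almost everywhere in $\Omega$,
\begin{equation}\label{eq:domination}
 |\bar p|\lesssim I\mu',\qquad I\mu_2\lesssim1+|\bd|.
\end{equation}
Moreover, $\|I|h|\|_{L^2(\mu')}+\|I|h|\|_Y\lesssim\|h\|_X$ for all $h\in X$, and
$G:X\to Y$ is compact.
\end{lemma}

\begin{proof}
\emph{Step 1: the bounds \eqref{eq:domination}.} The first one holds because $e=0$
on $T$. For the second one we may assume $n\ge4s$, since otherwise $\mu_2=0$. The
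measure $\mu_2$ is carried by the compact set $K_2\coloneqq K\setminus(T\cup U)$, on
which $e$ has no zero. For $x_0\in K_2$, use \eqref{eq:diagonal} to choose a ball
$B=B_{2\rho}(x_0)\subset\Omega$ such that $G(x,y)\ge\kk(x-y)/2$ on $B\times B$ and
$e/e(x_0)\ge1/2$ on $K\cap B$. The part of $\mu$ outside $B$ has a bounded potential
on $B_\rho(x_0)$. Hence
\[
 |\bar p|\ge\tfrac14|e(x_0)|\,I(\mu|_B)-C\ge\tfrac14|e(x_0)|\,I\mu_2-C'
 \quad\text{a.e. in }B_\rho(x_0).
\]
Finitely many of the balls $B_\rho(x_0)$ cover $K_2$, and $I\mu_2$ is bounded outside
their union. Since $\bar p-\bd$ is bounded, \eqref{eq:domination} follows.

\emph{Step 2: boundedness.} Apply \eqref{eq:k2} with $\beta=0$ if $n<4s$, and with
$\beta\in(n-4s,\beta_0)$ otherwise. Summing (H.1) over dyadic annuli shows that
$I(I\mu_1)$ is bounded. For $0\le\eta\in L^2(\mu_1)$, the inequality
$2\eta(x)\eta(y)\le\eta(x)^2+\eta(y)^2$ then gives
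\[
 \|I(\eta\mu_1)\|_2^2=\iint\kk_2(x,y)\eta(x)\eta(y)\dd\mu_1(x)\dd\mu_1(y)
 \lesssim\|\eta\|_{L^2(\mu_1)}^2.
\]
By duality, $\|I|h|\|_{L^2(\mu_1)}\lesssim\|h\|_2$. Next, $(I|h|)^2\lesssim I(h^2)$ by
the Cauchy--Schwarz inequality. For every measure $\nu\ge0$ we thus have
$\int(I|h|)^2\dd\nu\lesssim\int_\Omega h^2I\nu\dd x$. We use this with $\nu=\mu_2$ and
with $\nu=I\mu'\dd x$. In the latter case
$I\nu=I(I\mu_1)+I(I\mu_2)\lesssim1+I\mu_2$, because $\kk_2\lesssim\kk$.

\emph{Step 3: compactness.} Let $G^\eps$ have the kernel
$G(x,y)\one_{\{|x-y|<\eps\}}$. Then $(G^\eps h)^2\le\|\kk\|_{L^1(B_\eps(0))}I(h^2)$, so
$\|G^\eps\|_{X\to Y}\to0$ as in Step 2. The operator $G-G^\eps$ has a bounded kernel,
and $I\mu'\in L^1(\Omega)$. It is therefore Hilbert--Schmidt from $L^2(\Omega)$ to $Y$.
\end{proof}

We now turn to $T$. By Proposition~\ref{pro:measure} and \eqref{eq:projection}, the
functions $\bar p$, $\bar q$, and $\bd$ are continuous near $T$. Thus
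\[
 T_a\coloneqq\{x\in T:\bar q(x)=a\},\qquad T_b\coloneqq\{x\in T:\bar q(x)=b\}
\]
are disjoint compact sets. If $T\neq\emptyset$, then $n>2s$, and \eqref{eq:diagonal}
implies
\begin{equation}\label{eq:twosided}
 G(x,y)\le\kk(x-y)\lesssim1+G(x,y),\qquad x\in T,\ y\in\Omega.
\end{equation}

Given a measurable $O\subset\Omega$, call a Borel set $N$ \emph{$O$-polar} if
$I\zeta=\infty$ on $N$ for some $0\le\zeta\in L^2(\Omega)$ that vanishes outside $O$.
This is a relative version of the description of sets of zero capacity in
\cite[Chapter 2]{AH}. Summing small multiples of the functions $\zeta$ shows that
countable unions of $O$-polar sets are $O$-polar. We can therefore choose
\[
 \text{a $\{\bar q>a\}$-polar set }N_a\subset T_a\quad\text{and}\quad
 \text{a $\{\bar q<b\}$-polar set }N_b\subset T_b
\]
of maximal $\mu$-measure. They are unique up to $\mu$-null sets, and maximality gives
\begin{equation}\label{eq:maximal}
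 0\le\zeta\in L^2(\Omega),\ \ \zeta=0\text{ on }\{\bar q=a\}
 \quad\Longrightarrow\quad G\zeta<\infty\ \ \mu\text{-a.e. on }T_a\setminus N_a.
\end{equation}
The analogous statement holds for $b$. For $h\in\Cq$ we define
\begin{equation}\label{eq:Q}
 \cQ(h)\coloneqq\alpha\|h\|_2^2-\cP(h)+\int_{K\setminus T}\phi_h^2\dd\mu
 +\int_{T_a\setminus N_a}(\phi_h^+)^2\dd\mu+\int_{T_b\setminus N_b}(\phi_h^-)^2\dd\mu+\cR(h).
\end{equation}
Here $\cR\coloneqq0$ if $n\ne4s$. If $n=4s$, we set $m_z\coloneqq\mu(\{z\})$,
$\gamma_z\coloneqq\gamma(|\bd(z)|,b-a)$ with $\gamma$ from \eqref{eq:gamma}, and
\[
 \cR(h)\coloneqq\sum_{z\in T,\ \bd(z)>0}\frac{m_z\,(\phi_h^-(z))^2}{1+m_z\gamma_z}
 +\sum_{z\in T,\ \bd(z)<0}\frac{m_z\,(\phi_h^+(z))^2}{1+m_z\gamma_z}.
\]
These weights come from the identity
\begin{equation}\label{eq:min}
 \min_{\sigma\ge0}\Big\{m(\phi+\sigma)^2+\frac{\sigma^2}{\gamma}\Big\}
 =m(\phi^+)^2+\frac{m\,(\phi^-)^2}{1+m\gamma},\qquad\phi\in\R,\quad m,\gamma>0.
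\end{equation}

The integrals over $T_a\setminus N_a$ and $T_b\setminus N_b$ are well defined, with
values in $[0,\infty]$: apply \eqref{eq:maximal} to $h^-$ and its analogue to $h^+$.
\emph{All other terms of $\cQ$ are finite and $L^2$-continuous on $\Cq$.} For $\cP$ and
the integral over $K\setminus T$ this follows from Lemma~\ref{lem:weighted}, because
$\|h\|_X\lesssim\|h\|_2$ whenever $h=0$ on $\{\bd\ne0\}$. For $\cR$ it holds because all
critical directions vanish in a fixed neighborhood of each $z\in T$ with $\bd(z)\ne0$.

\begin{remark}[special cases]\label{rem:special}
If $T=\emptyset$, then $\cQ(h)=j''(\bar q)(h,h)$. If $T$ is finite, the converse of the
Cauchy--Schwarz inequality shows that $z\in T_a$ belongs to $N_a$ exactly when
\[
 \int_{\{\bar q>a\}}|y-z|^{4s-2n}\dd y=\infty,
\]
and likewise for $b$. At the endpoint $n=2$, $s=1/2$ of the range in \cite{OS2}, we have
$\gamma_z=(2\pi\alpha)^{-1}\log(1+\alpha(b-a)/|\bd(z)|)$.
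\end{remark}

\subsubsection{Second order necessary optimality conditions}

Let $C^0$ be the convex cone of those $h\in\Cq$ for which $\bar q+th\in\Qad$ for some
$t>0$. Its elements are bounded. On $C^0$, define $\cQ^0$ by \eqref{eq:Q} with $N_a$ and
$N_b$ replaced by the empty set. We first realize $\cQ^0$ by admissible perturbations,
and then pass from $\cQ^0$ to $\cQ$.

\begin{lemma}[concentrating perturbations]\label{lem:recovery}
Assume (H). For $h\in C^0$ and $\eps>0$ there are controls $q_t=\bar q+th_t\in\Qad$ such
that $h_t\rightharpoonup h$ in $L^2(\Omega)$ as $t\downarrow0$ and
\[
 \limsup_{t\downarrow0}\,2t^{-2}\big(j(q_t)-j(\bar q)\big)\le\cQ^0(h)+\eps.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} We shall take $h_t=h+\zeta_t$ with the following properties:
$q_t\in\Qad$; $\zeta_t$ is bounded in $L^2(\Omega)$; $\|\zeta_t\|_1\to0$; and
$G\zeta_t\to\psi$ boundedly and pointwise in $\Omega$, where $\psi$ vanishes outside a
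Lebesgue null subset of $T$.

These properties imply $\zeta_t\rightharpoonup0$ in $L^2(\Omega)$. Let
$w_t=\cS q_t-\bar u$. By \eqref{eq:secant}, $\|w_t\|_\infty\to0$, and by
\eqref{eq:remainder}, $\|w_t-tGh_t\|_\infty\lesssim\|w_t\|_\infty^2$. Since $Gh_t$ is
uniformly bounded, we obtain first $\|w_t\|_\infty\lesssim t$ and then
$w_t/t\to\phi_h+\psi$ boundedly and pointwise. We have $\bd h=0$ and
$\bar p\in L^1(\Omega)$, so \eqref{eq:expansion} and dominated convergence give
\begin{multline}\label{eq:upper}
 2t^{-2}\big(j(q_t)-j(\bar q)\big)=\alpha\|h\|_2^2-\cP(h)+\int_{K\setminus T}\phi_h^2\dd\mu\\
 +\int_T(\phi_h+\psi)^2\dd\mu+\int_\Omega\big(2t^{-1}\bd\zeta_t+\alpha\zeta_t^2\big)\dd x+o(1).
\end{multline}
If $T=\emptyset$, take $\zeta_t=0$. The other two cases of (H.2) are treated next.

\emph{Step 2: the case $n>4s$.} The bounded function
$\psi_*\coloneqq\phi_h^-\one_{T\setminus T_b}-\phi_h^+\one_{T\setminus T_a}$ satisfies
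$\phi_h+\psi_*=\phi_h^+\one_{T_a}-\phi_h^-\one_{T_b}$ on $T$. By inner regularity and
Egorov's theorem, we can approximate $\psi_*$ in $L^2(\mu)$ by a finite sum
$\psi=\sum_i\psi_i\one_{E^i}$. Here the $E^i\subset T$ are disjoint compact sets on which
\eqref{eq:thin} holds uniformly and on which $\psi_*$ has the sign of $\psi_i\ne0$. We
choose $\psi$ so that
\begin{equation}\label{eq:simple}
 \int_T(\phi_h+\psi)^2\dd\mu\le\int_{T_a}(\phi_h^+)^2\dd\mu+\int_{T_b}(\phi_h^-)^2\dd\mu+\eps.
\end{equation}
A maximal $\rho$-separated subset of $E^i$ has at most
$\mu(K)/\inf_{x\in E^i}\mu(B_{\rho/2}(x))=o(\rho^{4s-n})$ points. The balls of radius
$2\rho$ around these points cover $E^i_\rho$. Hence $|E^i_\rho|=o(\rho^{4s})$.

If $\psi_i>0$, there is $\ell_i>0$ with $b-\bar q\ge2\ell_i$ near $E^i$. If $\psi_i<0$,
there is $\ell_i>0$ with $\bar q-a\ge2\ell_i$ near $E^i$. Let $\zeta_t^i$ be given by
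Lemma~\ref{lem:lift} for $E^i$ and $\ell=\ell_i/|\psi_i|$, and put
$\zeta_t\coloneqq\sum_i\psi_i\zeta_t^i$. For small $t$ the supports of the $\zeta^i_t$
are disjoint, $\bar q+th\in\Qad$, and $t\|h\|_\infty\le\ell_i$ for all $i$. Therefore
$q_t\in\Qad$. Furthermore, $|\zeta_t|\lesssim t^{-1}$, and $\zeta_t$ vanishes outside a
set of measure $o(t^2)$ on which $\bd$ is uniformly bounded. So Step 1 applies, and the
last integral in \eqref{eq:upper} tends to zero. We conclude by \eqref{eq:simple}.

\emph{Step 3: the case $n=4s$.} Now $T$ is finite, and we treat each point separately.
Let $z\in T$ satisfy $\phi_h(z)<0$ and $\bar q(z)<b$, so that $\bd(z)\ge0$. If $\bd(z)>0$,
then $\bar q=a$ and $h=0$ near $z$, and we put $(\delta,\ell)=(\bd(z),b-a)$. If
$\bd(z)=0$, we put $\ell=(b-\bar q(z))/2$ and take $\delta>0$ small. Let $\sigma$ be the
minimizer in \eqref{eq:min} for $m=m_z$, $\phi=\phi_h(z)$, and
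$\gamma=\gamma(\delta,\ell)$. Let $\kappa$ be the corresponding extremal function of
Lemma~\ref{lem:profile}, and define
\[
 \zeta_t^z(x)\coloneqq t^{-1}\kappa\big(t^{-1/(2s)}(x-z)\big).
\]
The choice of $\ell$ ensures that $\bar q+th+t\zeta^z_t\in\Qad$ for small $t$. By scaling,
$\|\zeta_t^z\|_2=\|\kappa\|_{L^2(\R^n)}$, $\|\zeta_t^z\|_1=t\|\kappa\|_{L^1(\R^n)}$,
$I\zeta_t^z(z)=\sigma$, and $I\zeta_t^z\le\sup(\kk*\kappa)<\infty$. Together with
\eqref{eq:diagonal}, this shows that $G\zeta_t^z\to\sigma\one_{\{z\}}$ boundedly and
pointwise. The contribution of $z$ to the second line of \eqref{eq:upper} tends to
\[
 m_z(\phi_h(z)+\sigma)^2+\int_{\R^n}\big(2\bd(z)\kappa+\alpha\kappa^2\big)\dd y
 \le\frac{m_z\phi_h(z)^2}{1+m_z\gamma(\delta,\ell)}.
\]
If $\bd(z)>0$, the right-hand side is the term of $z$ in $\cR(h)$. If $\bd(z)=0$, it tends
to zero as $\delta\downarrow0$. Points with $\phi_h(z)>0$ and $\bar q(z)>a$ are treated
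symmetrically, with a nonpositive $\zeta_t^z$. At the remaining points we take
$\zeta_t^z=0$; their contribution $m_z\phi_h(z)^2$ is the one they make to $\cQ^0(h)$.
The choice $\zeta_t=\sum_z\zeta_t^z$ proves the lemma.
\end{proof}

\begin{lemma}[removal of the polar sets]\label{lem:polar}
Assume (H). For every $h\in\Cq$ there are $h_k\in C^0$ such that $h_k\to h$ in
$L^2(\Omega)$ and $\limsup_k\cQ^0(h_k)\le\cQ(h)$.
\end{lemma}

\begin{proof}
For $v\in\Cq$ put $[v]_k\coloneqq\Pi_{[k(a-\bar q),k(b-\bar q)]}v\in C^0$. Then
$[v]_k^\pm\uparrow v^\pm$ almost everywhere. Choose disjoint open sets $U_a\supset T_a$
and $U_b\supset T_b$ with $\bar q<b$ on $U_a$ and $\bar q>a$ on $U_b$. We shall use
repeatedly that $|Gv|\le I|v|\lesssim\|v\|_1$ on $T_a$ whenever $v=0$ on $U_a$.

By this observation and \eqref{eq:twosided}, there is $0\le\zeta_a\in L^2(\Omega)$ that
vanishes outside $U_a\cap\{\bar q>a\}$ and has $G\zeta_a=\infty$ on $N_a$. Choose
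$\zeta_b$ in the same way. Both functions vanish outside $\{a<\bar q<b\}$, so
$\pm\zeta_a,\pm\zeta_b\in\Cq$. For $\eps>0$ define
\[
 g\coloneqq h^+\one_{U_b}-h^-\one_{U_a},\qquad v\coloneqq h-g,\qquad
 g_\eps\coloneqq g+\eps(\zeta_b-\zeta_a).
\]
These functions belong to $\Cq$, and on $U_a$ we have $v\ge0$ and
$g_\eps\le-\eps\zeta_a$. Set $h_{\eps,k,l}\coloneqq[v]_k+[g_\eps]_l\in C^0$. We let
$l\uparrow\infty$, then $k\uparrow\infty$, and then $\eps\downarrow0$. In this iterated
limit $h_{\eps,k,l}\to h$ in $L^2(\Omega)$, so the continuous terms of $\cQ^0$ converge to
those of $\cQ(h)$. By symmetry, it remains to consider the integral over $T_a$.

For fixed $\eps$ and $k$, the functions $Gh_{\eps,k,l}$ are bounded above on $T_a$,
uniformly in $l$. By monotone convergence they tend to $G[v]_k+Gg_\eps$, which equals
$-\infty$ on $N_a$. Dominated convergence gives
\[
 \lim_{l\uparrow\infty}\int_{T_a}\big((Gh_{\eps,k,l})^+\big)^2\dd\mu
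 =\int_{T_a\setminus N_a}\big((G[v]_k+Gg_\eps)^+\big)^2\dd\mu.
\]
On $U_a$ we have $[v]_k+g_\eps\le h$. Therefore, $\mu$-almost everywhere on
$T_a\setminus N_a$,
\[
 G[v]_k+Gg_\eps\le\phi_h+C\big(\|v-[v]_k\|_1+\eps\|\zeta_b\|_1\big).
\]
As $\mu$ is finite, the iterated upper limit of the integral over $T_a$ is at most
$\int_{T_a\setminus N_a}(\phi_h^+)^2\dd\mu$. A diagonal sequence has the required
properties.
\end{proof}

\begin{theorem}[second order necessary optimality conditions]\label{thm:necessary}
Let $\bar q$ be stationary and assume (H). Suppose that, for some $\theta\ge0$ and
$\eps>0$,
\begin{equation}\label{eq:growth}
 j(q)\ge j(\bar q)+\frac\theta2\|q-\bar q\|_2^2\qquad
 \forall q\in\Qad\text{ with }\|q-\bar q\|_2\le\eps.
\end{equation}
Then $\cQ(h)\ge\theta\|h\|_2^2$ for all $h\in\Cq$. In particular, $\cQ\ge0$ on $\Cq$ if
$\bar q$ is locally optimal.
\end{theorem}

\begin{proof}
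Insert the controls of Lemma~\ref{lem:recovery} in \eqref{eq:growth}. Weak lower
semicontinuity of the norm gives $\cQ^0(h)\ge\theta\|h\|_2^2$ for all $h\in C^0$. Now apply
Lemma~\ref{lem:polar}.
\end{proof}

\subsubsection{Second order sufficient optimality conditions}

By \eqref{eq:projection}, the three terms of $\cE$ are nonnegative. The next result
controls all of them and requires only that the states be close.

\begin{theorem}[second order sufficient optimality conditions]\label{thm:sufficient}
Let $\bar q$ be stationary and assume (H). If $\cQ(h)>0$ for all $h\in\Cq\setminus\{0\}$,
then there are $\theta,\eps>0$ such that
\begin{equation}\label{eq:strong}
 j(q)\ge j(\bar q)+\theta\,\cE(q)\qquad
 \forall q\in\Qad\text{ with }\|\cS q-\bar u\|_\infty\le\eps.
\end{equation}
\end{theorem}

\begin{proof}
Otherwise there are $q_k\in\Qad$ such that $w_k\coloneqq\cS q_k-\bar u\to0$ uniformly and
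$j(q_k)-j(\bar q)<\cE(q_k)/k$. Then $q_k\ne\bar q$, and we may set
\[
 t_k\coloneqq\cE(q_k)^{1/2},\qquad h_k\coloneqq(q_k-\bar q)/t_k,\qquad\xi_k\coloneqq w_k/t_k.
\]
The definition of $t_k$ and \eqref{eq:expansion} give
\begin{equation}\label{eq:normalized}
 \int_\Omega\big(2t_k^{-1}|\bd||h_k|+\alpha h_k^2\big)\dd x+\int_K\xi_k^2\dd\mu=1,
 \qquad\frac{2}{t_k^2}\int_\Omega\bar pR_{q_k}\dd x>1-\frac2k.
\end{equation}
Since $\|R_{q_k}\|_\infty\to0$, the second relation implies $t_k\to0$.

\emph{Step 1: a nonzero critical direction.} From $|h_k|\le(b-a)/t_k$ and
\eqref{eq:normalized} we obtain $\int_\Omega(1+|\bd|)h_k^2\dd x\lesssim1$. By
\eqref{eq:domination}, $\{h_k\}$ is bounded in $X$. Along a subsequence,
$h_k\rightharpoonup h$ in $X$ and $\xi_k\rightharpoonup\xi$ in $L^2(\mu)$. The sign
conditions in $\Cq$ pass to the weak limit. Moreover,
$\int_\Omega|\bd||h|\dd x\le\liminf_k\int_\Omega|\bd||h_k|\dd x=0$. Thus $h\in\Cq$.

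By \eqref{eq:secant} and \eqref{eq:perturb}, there are numbers $\eps_k\to0$ with
\begin{equation}\label{eq:xi}
 \xi_k=G_{c_{q_k}}h_k,\qquad|\xi_k-Gh_k|\le\eps_kI|h_k|\quad\text{everywhere in }\Omega.
\end{equation}
Lemma~\ref{lem:weighted} now shows that $\xi=\phi_h$ holds $\mu$-almost everywhere on
$K\setminus T$, and that $\xi_k\to\phi_h$ strongly in $Y$. In view of
$|\bar p|\lesssim I\mu'$ and \eqref{eq:remainder}, we can pass to the limit in the second
relation of \eqref{eq:normalized}. This gives
\begin{equation}\label{eq:P}
 \cP(h)\ge1,\qquad\text{and in particular }h\ne0.
\end{equation}

\emph{Step 2: one-sided bounds on $T$.} We claim that, $\mu$-almost everywhere,
\begin{equation}\label{eq:onesided}
 \xi\ge\phi_h\ \text{ on }T_a\setminus N_a,\qquad\xi\le\phi_h\ \text{ on }T_b\setminus N_b.
\end{equation}
By \eqref{eq:xi} and \eqref{eq:twosided}, there is a constant $C$ such that, for large $k$,
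the pairs
\[
 \big(h_k-C\eps_k|h_k|,\ \xi_k+C\eps_k\|h_k\|_1\big)
\]
belong to the convex set
\[
 \big\{(v,\eta)\in L^\infty(\Omega)\times L^2(\mu):v\ge0\text{ on }\{\bar q=a\},\
 \eta\ge Gv\ \ \mu\text{-a.e. on }T\big\}.
\]
They converge weakly to $(h,\xi)$ in $L^2(\Omega)\times L^2(\mu)$. By Mazur's lemma, this set
contains pairs $(v_i,\eta_i)$ with $\sum_i\|v_i-h\|_2<\infty$ and $\eta_i\to\xi$
$\mu$-almost everywhere. Then $v_i\to h$ almost everywhere, and
\[
 v_i\ge-\zeta,\qquad
 \zeta\coloneqq\Big(|h|+\sum_l|v_l-h|\Big)\one_{\{\bar q>a\}}\in L^2(\Omega).
\]
By \eqref{eq:maximal}, $G\zeta(x)<\infty$ for $\mu$-almost every $x\in T_a\setminus N_a$.
Fatou's lemma then gives $\xi(x)\ge\liminf_iGv_i(x)\ge\phi_h(x)$ for $\mu$-almost every such
$x$. The second inequality in \eqref{eq:onesided} is symmetric.

\emph{Step 3: conclusion if $n\ne4s$.} In the first relation of \eqref{eq:normalized}, drop
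the term with $\bd$ and use weak lower semicontinuity. With Steps 1 and 2 we obtain
\[
 1\ge\alpha\|h\|_2^2+\int_K\xi^2\dd\mu\ge\cQ(h)+\cP(h).
\]
By \eqref{eq:P}, $\cQ(h)\le0$ with $h\in\Cq\setminus\{0\}$, a contradiction.

\emph{Step 4: conclusion if $n=4s$.} Let $T'\coloneqq\{z\in T:\bd(z)\ne0\}$ and
$\tau\in(0,1)$. Choose disjoint balls $B^z\subset\Omega$, centered at the points $z\in T'$,
on which $\bd/\bd(z)\ge\tau$. On these balls $h=0$. Each $z\in T'$ is isolated in $K$, so
$m_z>0$ and $\xi_k(z)\to\xi(z)$. By \eqref{eq:perturb} and the boundedness of
$\kk(z-\cdot)$ outside $B^z$, we also have
$G_{c_{q_k}}(h_k\one_{\Omega\setminus B^z})(z)\to\phi_h(z)$. Consequently,
\[
 G_{c_{q_k}}(h_k\one_{B^z})(z)\to\sigma_z\coloneqq\xi(z)-\phi_h(z).
\]
Since $\bd(z)h_k\ge0$ on $B^z$, we have $\bd(z)\sigma_z\ge0$. Moreover,
$|\sigma_z|\le\liminf_kI(|h_k|\one_{B^z})(z)$. Apply Lemma~\ref{lem:profile} to
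$\kappa=(t_k|h_k|\one_{B^z})(z+\cdot)$, which takes values in $[0,b-a]$, and divide by
$t_k^2$. This gives
\[
 \liminf_{k\uparrow\infty}\int_{B^z}\big(2t_k^{-1}|\bd||h_k|+\alpha h_k^2\big)\dd x
 \ge\frac{\sigma_z^2}{\gamma(\tau|\bd(z)|,b-a)}.
\]
Outside the balls we use weak lower semicontinuity as in Step 3. Letting $\tau\uparrow1$, we
deduce from \eqref{eq:normalized} that
\[
 1\ge\alpha\|h\|_2^2+\int_{K\setminus T'}\xi^2\dd\mu
 +\sum_{z\in T'}\Big(m_z(\phi_h(z)+\sigma_z)^2+\frac{\sigma_z^2}{\gamma_z}\Big)
 \ge\cQ(h)+\cP(h).
\]
The last inequality uses Steps 1 and 2 on $K\setminus T'$, and \eqref{eq:min} on $T'$, with
signs reversed where $\bd(z)<0$. Again \eqref{eq:P} gives a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}[characterization of quadratic growth]\label{thm:main}
Let $n\ge1$, $s\in(0,1)$, and let $\Omega\subset\R^n$ be bounded and open. Assume
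(A.1)--(A.3), and let $\bar q$ be a stationary control of \eqref{eq:J}--\eqref{eq:state} that
satisfies (H). The following are equivalent.
\begin{itemize}
\item[(i)] $\cQ(h)>0$ for all $h\in\Cq\setminus\{0\}$.
\item[(ii)] The growth condition \eqref{eq:strong} holds for some $\theta,\eps>0$.
\item[(iii)] The growth condition \eqref{eq:growth} holds for some $\theta,\eps>0$.
\item[(iv)] There is $\theta>0$ such that $\cQ(h)\ge\theta\|h\|_2^2$ for all $h\in\Cq$.
\end{itemize}
Hypothesis (H) is automatic if $K$ is finite, if $s>n/4$, or if $\bar u\ne u_d$ at every point
of $K$. In the last two cases $\cQ(h)=j''(\bar q)(h,h)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sufficient} shows that (i) implies (ii). By \eqref{eq:secant} and
$\cE(q)\ge\alpha\|q-\bar q\|_2^2$, (ii) implies (iii). Theorem~\ref{thm:necessary} shows that
(iii) implies (iv), and (iv) implies (i). The last assertions are Remarks~\ref{rem:H}
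and~\ref{rem:special}.
\end{proof}

\subsection{Sharpness of the threshold $s=n/4$}

For $s>n/4$, Theorem~\ref{thm:main} shows that positivity of the usual Hessian is sufficient
for local optimality of a stationary control. This fails for every other value of $s$.

\begin{theorem}[failure of the usual condition]\label{thm:sharp}
Let $s\in(0,1)$ satisfy $s\le n/4$, let $\Omega$ be nonempty, bounded, and open, and let
$\alpha>0$. There are data satisfying (A.1)--(A.3), with $\mu=\delta_{z_0}+\delta_{z_1}$, a
stationary control $\bar q$, and $\theta>0$ such that
\[
 j''(\bar q)(h,h)\ge\theta\|h\|_2^2\qquad\forall h\in\Cq,
\]
but $\bar q$ is not locally optimal.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $G=G_1$ be the Green's function for $c\equiv1$. Fix
$z_1\in\Omega$ and a ball $B$ around it with $G(x,y)\ge\kk(x-y)/2$ on $B\times B$. The function
$\bar p\coloneqq G(z_1,\cdot)\ge0$ is continuous away from $z_1$ and tends to $\infty$ at $z_1$.
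Choose $L>0$ such that $|\{\bar p=L\}|=0$ and the open set $O\coloneqq\{\bar p<L\}$ meets $B$.
Choose $z_0\in B\setminus\{z_1\}$ with $\bar p(z_0)>L$. Set
\[
 a=-L/\alpha,\quad b=1,\quad\bar q=\Pi_{[a,b]}(-\bar p/\alpha),\quad f=-\bar q,\quad
 u_d(z_0)=0,\quad u_d(z_1)=-1.
\]
For a bounded function $g$ to be chosen, and $M>\sup|g|$, let
\[
 \fa(x,u)\coloneqq u+M^{-2}g(x)(1-\cos Mu).
\]
Then (A.1)--(A.3) hold, $\bar u=0$, $\fa_u(\cdot,0)=1$, $\fa_{uu}(\cdot,0)=g$, and
$e\mu=\delta_{z_1}$. Hence $\bar p$ is the adjoint state and $\bar q$ is stationary. Moreover,
$\Cq=L^2(O)$, $T=T_a=\{z_0\}$, and $\bd(z_0)>0$. None of this depends on $g$.

\emph{Step 2: the choice of $g$.} Both $z_0$ and $z_1$ have positive distance from $O$. Thus
$h\mapsto\phi_h(z_i)$ is continuous on $L^2(O)$. For $i=0$ this functional is nonzero, because
$O$ meets $B$. Put
\[
 F(h)\coloneqq\alpha\|h\|_2^2+\phi_h(z_1)^2,\qquad
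 \Lambda\coloneqq\min\{F(h):h\in L^2(O),\ \phi_h(z_0)=-1\}>0,
\]
and let $h_*$ be the minimizer. By homogeneity, $F(h)\ge\Lambda\phi_h(z_0)^2$ on $L^2(O)$. Let
$\vartheta=0$ if $n>4s$, and $\vartheta=(1+\gamma_{z_0})^{-1}<1$ if $n=4s$. Fix
$\lambda\in(\Lambda+\vartheta,\Lambda+1)$ and, for small $\rho$, take
\[
 g\coloneqq\frac{\lambda}{|B_\rho(z_0)|}\,\frac{\one_{B_\rho(z_0)}}{\bar p}.
\]
Then $\cP(h)$ is $\lambda$ times the mean of $\phi_h^2$ over $B_\rho(z_0)$.

For $h$ in the unit ball of $L^2(O)$, the functions $h-\phi_h$ are bounded in $L^1(\Omega)$ and
uniformly bounded near $z_0$. Near $z_0$ we have $\phi_h=G_0(h-\phi_h)$, as one sees by
truncating $h$. The splitting in the proof of Proposition~\ref{pro:measure} shows that these
$\phi_h$ are equicontinuous at $z_0$. Hence $\cP(h)\to\lambda\phi_h(z_0)^2$ as
$\rho\downarrow0$, uniformly on the unit ball. It follows that
\[
 j''(\bar q)(h,h)\ge\Big(1-\frac{(\lambda-1)^+}{\Lambda}\Big)F(h)-o(1)\|h\|_2^2,
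 \qquad\cQ(h_*)=\Lambda+\vartheta-\lambda+o(1).
\]
For small $\rho$, the form $j''(\bar q)$ is thus coercive on $\Cq$, whereas $\cQ(h_*)<0$. By
Theorem~\ref{thm:necessary}, $\bar q$ is not locally optimal.
\end{proof}

The nonlinearity in this example also satisfies the assumptions of \cite{OS2}. Hence, even on a
convex polygon, the sufficient condition of \cite{OS2} does not extend to any $s\le1/2$ with
$j''$ left unchanged.

\end{document}
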